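# A Characterization of the Metrizable Locally Convex Spaces Where Lower Semicontinuous Epi-Pointed Functions Can Be Integrated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an epi-pointed function integrable if its Fenchel subdifferential determines its conjugate, up to a constant, on the interior of the domain of that conjugate. We prove that all lower semicontinuous epi-pointed functions on a metrizable locally convex space, convex or not, are integrable if and only if the space has the Radon-Nikodým property and a continuous seminorm $p$ for which every bounded $p$-Cauchy sequence has a cluster point. For weakly lower semicontinuous functions the same holds with weak cluster points. These conditions are sufficient in every quasi-complete locally convex space. We also determine the metrizable locally convex spaces in which Stegall's variational principle holds. Finally, we show that the SDPD property is equivalent to the Radon-Nikodým property for Banach lattices, for closed subspaces of L-embedded spaces or of Banach lattices without $c_0$, and for Lipschitz-free spaces.

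## 1. Introduction

By the theorems of Moreau [15] and Rockafellar [19], a proper lower semicontinuous (lsc) convex function on a Banach space is determined up to a constant by its Fenchel subdifferential. For a nonconvex function one tries to recover the closed convex envelope instead, under a growth condition such as epi-pointedness. This was done in finite dimensions in [3], and in Banach spaces with the Radon-Nikodým property (RNP) in [2, 6].

Correa, Hantoute and Salas [7] took the problem to locally convex spaces. They introduced the SDPD functions and found two families of them: the lsc epi-pointed functions on Banach spaces with the RNP, and the weakly lsc epi-pointed functions on semi-reflexive spaces. In [7, Section 5] they asked which property these two kinds of spaces share. They also asked how the SDPD Banach spaces, studied further in [21], compare with those having the RNP.

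We answer the first question by a condition which, for metrizable spaces, is necessary as well as sufficient. Call an epi-pointed function $f$ *integrable* if, for every function $g$,
$$\partial f\subseteq\partial g\quad\Longrightarrow\quad g^*-f^*\ \text{ is a real constant on the interior of }\operatorname{dom}f^*.$$
Our main result, Theorem 4.8, says that all lsc epi-pointed functions on a metrizable locally convex space $X$ are integrable if and only if $X$ has the RNP and

> (P) there is a continuous seminorm $p$ such that every bounded $p$-Cauchy sequence has a cluster point in $X$.

For weakly lsc functions, one asks for weak cluster points. In either version the conditions are also equivalent to all these functions being SDPD. When they fail, one of these functions has no subgradient at any point.

The RNP alone is therefore not enough. Integration fails for some lsc function on the reflexive space $L^2_{\rm loc}(\mathbb R)$, and for some weakly lsc function on a Köthe space that has the RNP and a continuous norm. Corollary 4.9 identifies the metrizable spaces in which Stegall's variational principle holds, and those in which all nonempty closed bounded convex sets have strongly exposed points.

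In Banach spaces (P) is automatic, and the theorem essentially reduces to results of Stegall [24], Huff and Morris [12] and Bourgain [4]. The RNP in Fréchet spaces was studied by Saab [20], among others. The closest negative results are the closed bounded convex sets without support points found by Peck [17] in infinite products of nonreflexive Banach spaces, and by Fonf [9] in separable incomplete normed spaces. We know of no earlier characterization for nonconvex functions beyond Banach spaces.

On the second question, Corollary 5.4 shows that the SDPD property and the RNP coincide in the classes of Banach spaces listed in the abstract.

Section 2 gives the definitions and Section 3 the auxiliary lemmas. The characterization is proved in Section 4. Section 5 contains examples and the results on SDPD Banach spaces.

## 2. Notation

Throughout, $(X,\theta)$ is a real Hausdorff locally convex space with weak topology $w$, and $\mathfrak t$ stands for either $\theta$ or $w$. The bidual $X^{**}$ is the dual of $(X^*,\beta(X^*,X))$, and $w^{**}$ denotes the weak-star topology of a bidual. As in [7], $X^*$ carries the Mackey topology $\tau(X^*,X^{**})$. It is finer than $\beta(X^*,X)$ and has the same bounded sets, so equicontinuous sets are bounded for it.

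For a continuous seminorm $p$, let $X_p$ be the completion of $(X/\ker p,p)$ and $J_p:X\to X_p$ the canonical map. When $X$ is metrizable, we fix continuous seminorms $s_1\le s_2\le\cdots$ such that every continuous seminorm is majorized by some $s_n$.

Let $f:X\to\mathbb R_\infty:=\mathbb R\cup\{+\infty\}$. We have $x^*\in\partial f(x)$ when $f(x)$ is finite and $x$ minimizes $f-x^*$. Let $\Omega_f$ be the set of points where the conjugate $f^*$ is finite and continuous. The function $f$ is *epi-pointed* if $\Omega_f\ne\emptyset$, and then $\Omega_f$ is the interior of $\operatorname{dom}f^*$. If $f$ is proper and bounded below and has bounded domain, then $\Omega_f=X^*$.

An epi-pointed $f$ is *SDPD* (Subdifferential Dense Primal Determined) if
$$\partial f^*(x^*)=\overline{\rm co}^{\,w^{**}}\big[(\partial f)^{-1}(x^*)\big]\tag{1}$$
for all $x^*$ in a dense subset of $\Omega_f$, where $\partial f^*$ is computed in $X^{**}$. The space $X$ is *SDPD* if all its lsc convex epi-pointed functions are SDPD.

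An epi-pointed $f$ is *integrable* if, whenever $g:X\to\mathbb R_\infty$ satisfies $\partial f(x)\subseteq\partial g(x)$ for all $x$, there is $c\in\mathbb R$ with $g^*=f^*+c$ on $\Omega_f$. In that case
$$\overline{\rm co}\,f(x)=c+\sup_{x^*\in\Omega_f}\{\langle x^*,x\rangle-g^*(x^*)\}.$$
In particular, $\overline{\rm co}\,f=\overline{\rm co}\,g+c$ when $\Omega_f=X^*$.

We write $I_A$ and $\sigma_A$ for the indicator and support functions of a set $A$. A *slice* of $A$ is a nonempty set of the form $A\cap\{x^*>c\}$. The space $X$ has the *RNP* if, for every continuous seminorm $p$, each nonempty bounded set has slices of arbitrarily small $p$-diameter. For Banach spaces this is the usual notion. A set is *supportless* if it has more than one point and every $x^*\in X^*$ that attains its supremum on it is constant on it.

A function has a *strong minimum* if all its minimizing sequences converge to one minimizer. A *strongly exposed point* of $C$ is a strong minimizer of $I_C-x^*$ for some $x^*\in X^*$. We use two classical theorems.

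**Stegall's principle** ([24], see also [18, Chapter 5]). *Let $D$ be a nonempty closed bounded convex set in a Banach space, all of whose nonempty subsets have slices of arbitrarily small diameter. If $h:D\to\mathbb R$ is lsc and bounded below, there are functionals $y^*$ of arbitrarily small norm such that $h-y^*$ has a strong minimum on $D$.*

**Eberlein's theorem** ([23, IV.11.2]). *A complete convex set in a locally convex space is weakly compact if each of its sequences has a weak cluster point.*

## 3. Preliminary results on minimizing sequences and vector measures

**Lemma 3.1.** *Let $x_0^*\in\Omega_f$. There are an open neighborhood $V$ of $0$ in $X^*$, with $x_0^*+V\subseteq\Omega_f$, and a closed bounded convex set $B\subseteq X$ such that*
$$x^*\in x_0^*+V,\quad \langle x^*,x\rangle-f(x)\ge f^*(x^*)-1\quad\Longrightarrow\quad x\in B.$$

**Proof.** Take $V$ open and absolutely convex with $|f^*-f^*(x_0^*)|\le1$ on $x_0^*+2V$. For $x^*$ and $x$ as in the statement and $v^*\in V$,
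$$\langle v^*,x\rangle\le f^*(x^*+v^*)-f^*(x^*)+1\le3.$$
So we may take $B=\{x:\langle v^*,x\rangle\le 3\text{ for all }v^*\in V\}$. Since $V$ is absorbing, $B$ is weakly bounded, hence bounded. $\square$

**Lemma 3.2.** *Let $f$ be $\mathfrak t$-lsc and $x^*\in\Omega_f$. If every minimizing sequence of $f-x^*$ has a $\mathfrak t$-cluster point, then* (1) *holds.*

**Proof.** The set $M=(\partial f)^{-1}(x^*)$ lies in the $w^{**}$-closed convex set $\partial f^*(x^*)$. Conversely, let $a\in\partial f^*(x^*)$ and $u^*\in X^*$. For large $k$ choose $x_k$ with
$$\langle x^*+u^*/k,x_k\rangle-f(x_k)\ge f^*(x^*+u^*/k)-k^{-2}\ge f^*(x^*)+\langle a,u^*\rangle/k-k^{-2}.$$
This gives $\langle u^*,x_k\rangle\ge\langle a,u^*\rangle-1/k$. By Lemma 3.1, $(x_k)$ is bounded, so the same inequality shows that it is a minimizing sequence of $f-x^*$. Any $\mathfrak t$-cluster point $x$ of it lies in $M$ and satisfies $\langle u^*,x\rangle\ge\langle a,u^*\rangle$. By separation, $a\in\overline{\rm co}^{\,w^{**}}M$. $\square$

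The next lemma uses the classical chain argument of subdifferential integration (compare [2, 3]).

**Lemma 3.3.** *Every SDPD function is integrable, and every integrable function has a subgradient at some point.*

**Proof.** Let $f$ be SDPD and $\partial f\subseteq\partial g$. Since $\partial f^*$ has nonempty values on $\Omega_f$, the set $D=\Omega_f\cap\operatorname{Im}\partial f$ is dense in $\Omega_f$. For $a\in D$ choose $x_a\in(\partial f)^{-1}(a)$. Then $g^*(a)$ is finite, and $x_a$ is a subgradient of both $f^*$ and $g^*$ at $a$. For $a,b\in D$, both $f^*(b)-f^*(a)$ and $g^*(b)-g^*(a)$ therefore lie between $\langle b-a,x_a\rangle$ and $\langle b-a,x_b\rangle$. Hence $h=g^*-f^*$ satisfies
$$|h(b)-h(a)|\le\langle b-a,x_b-x_a\rangle.\tag{2}$$

Fix $a,b\in D$. By Lemma 3.1 and compactness, there are an open set $W\supseteq[a,b]$ and a bounded set $B$ with $x_d\in B$ for all $d\in D\cap W$. Given $N$, choose $d_0=a,d_1,\dots,d_N=b$ in $D\cap W$ such that $|d_i-a-\frac iN(b-a)|\le N^{-2}$ on $B$. Summing (2) over consecutive pairs gives
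$$|h(b)-h(a)|\le\frac{\langle b-a,x_b-x_a\rangle+4}{N}.$$
Thus $g^*=f^*+c$ on $D$ for some constant $c$. By lower semicontinuity, $g^*\le f^*+c$ on $\Omega_f$. The proper convex function $g^*$ is then continuous on $\Omega_f$, so equality holds there.

Now let $f$ be integrable, and suppose that $\partial f$ is empty. Taking $g=I_{\{x\}}$ shows that $\langle\cdot,x\rangle-f^*$ is constant on $\Omega_f$ for every $x$. This forces $X=\{0\}$, and then $\partial f(0)\neq\emptyset$, a contradiction. $\square$

If $E$ is a closed subspace of a Banach space $Z$ and $b\in\overline E^{\,w^{**}}$, then $d(z,E)\le\|z-b\|$ for all $z\in Z$, by the Hahn-Banach theorem. Consequently
$$d(b,E)\le2\,d(b,Z).\tag{3}$$

Let $\lambda$ be Lebesgue measure and $T\subseteq[0,1]$ a non-null Borel set. By a *dominated measure* on $T$ we mean an additive map $m$ from the Borel subsets of $T$ to $X$ such that $m(F)\in\lambda(F)B$ for all $F$ and some fixed bounded set $B$. Put
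$$\operatorname{Av}(F)=\{m(G)/\lambda(G):G\subseteq F,\ \lambda(G)>0\}.$$
The proof of the following lemma is the standard martingale construction of [8, Section V.3].

**Lemma 3.4.** *If a Fréchet space $X$ fails the RNP, there are a continuous seminorm $q$ and a dominated measure on $[0,1)$ such that $\operatorname{Av}(F)$ has $q$-diameter greater than $2$ for every non-null $F$.*

**Proof.** Choose a nonempty bounded set $A$ and a continuous seminorm $q$ such that all slices of $A$ have $q$-diameter greater than $10$. By separation, each $x\in A$ belongs to $\overline{\rm co}\{y\in A:q(y-x)>5\}$.

We can therefore construct successively finer finite partitions $\pi_n$ of $[0,1)$ into intervals of length at most $1/n$, and functions $M_n:[0,1)\to A$ constant on these intervals, such that:

- $q(M_{n+1}-M_n)>5$ everywhere;
- the mean of $M_{n+1}-M_n$ over each $I\in\pi_n$ has seminorm at most $2^{-n}$ for $\max(q,s_n)$.

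For $I\in\pi_n$ the limit $m(I)=\lim_k\int_IM_k\,d\lambda$ exists, and $m(I)/\lambda(I)$ is at $q$-distance at most $1$ from the value of $M_n$ on $I$. Hence the averages of $m$ over $I\in\pi_n$ and over any $I'\in\pi_{n+1}$ contained in $I$ are at $q$-distance greater than $3$. For finite unions $F$ of partition intervals we have $m(F)\in\lambda(F)\,\overline{\rm co}A$. By completeness, $m$ extends to a dominated measure.

Let $F$ be non-null, let $t$ be a density point of $F$, and let $I_n\in\pi_n$ contain $t$. The difference between the averages over $F\cap I_n$ and over $I_n$ tends to $0$. So $\operatorname{Av}(F)$ has $q$-diameter at least $3$. $\square$

The last lemma adapts a construction known for Banach spaces from [4, 22].

**Lemma 3.5.** *Let $m$ be a dominated measure on $T$, and let $R:X\to Z$ be a continuous linear map into a Banach space. Suppose that $\operatorname{diam}R(\operatorname{Av}(F))>2$ for every non-null $F\subseteq T$. Then there are nonempty finite sets $A_n\subseteq\operatorname{Av}(T)$ such that $A_n\subseteq\operatorname{co}A_{n+1}$ and*
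$$d(b,Z)\ge\tfrac12\quad\text{for all }\ b\in\bigcap_n\overline{\bigcup_{k\ge n}R(A_k)}^{\,w^{**}}.\tag{4}$$

**Proof.** The closed span $E$ of the range of $R\circ m$ is separable. Let $(y_j)$ be dense in $E$. Call a non-null set $F$ *$j$-good* if there is $\phi\in Z^*$, $\|\phi\|\le1$, with $\langle\phi,Rv-y_j\rangle\ge1$ for all $v\in\operatorname{Av}(F)$.

Every non-null $F$ contains a $j$-good set. Indeed, some $v=m(G)/\lambda(G)$ with $G\subseteq F$ satisfies $\|Rv-y_j\|>1$. Let $\phi$ be a norming functional for $Rv-y_j$. The signed measure $\phi\circ R\circ m-(\langle\phi,y_j\rangle+1)\lambda$ takes a positive value at $G$, and the positive set of its Hahn decomposition on $G$ is $j$-good.

By exhaustion, there is a finite disjoint family $\mathcal F_j$ of $j$-good sets covering $T$ except for a set of measure at most $2^{-j-1}\lambda(T)$. The set $T_0=\bigcap_j\bigcup\mathcal F_j$ is non-null. Let $A_n$ consist of the averages of $m$ over the non-null sets $T_0\cap F_1\cap\dots\cap F_n$ with $F_j\in\mathcal F_j$. Additivity gives $A_n\subseteq\operatorname{co}A_{n+1}$.

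For each $j$, the set $\bigcup_{k\ge j}R(A_k)$ lies in a finite union of $w^{**}$-closed half-spaces, each at distance at least $1$ from $y_j$. Every $b$ as in (4) thus satisfies $d(b,E)\ge1$, and (3) applies. $\square$

## 4. Main result: Characterization theorem

**Definition 4.1 (Perfect seminorm).** A continuous seminorm $p$ is *$\mathfrak t$-perfect on* a set $B$ if every $p$-Cauchy sequence in $B$ has a $\mathfrak t$-cluster point in $X$. It is *$\mathfrak t$-perfect* if this holds for every bounded set $B$.

For $\mathfrak t=w$, this requirement on $J_p$ is modelled on the Tauberian operators of [13]. We will use repeatedly that if $J_px_k\to y$, then $J_px=y$ for every weak cluster point $x$ of $(x_k)$.

**Lemma 4.2.** *Let $X$ be quasi-complete with the RNP, and let $p$ be $\mathfrak t$-perfect on a closed bounded convex set $B$. Then $J_p(B)$ is closed, and its nonempty subsets have slices of arbitrarily small diameter.*

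**Proof.** Write $J=J_p$. By the preceding remark, $J(C)$ is closed for every closed convex $C\subseteq B$. By Eberlein's theorem, the fibers $B\cap J^{-1}(y)$ are weakly compact.

It suffices to consider a nonempty closed convex set $A\subseteq J(B)$. Since the fibers are weakly compact, Zorn's lemma gives a minimal closed convex set $C\subseteq B$ with $J(C)=A$. Let $S$ be a slice of $C$ of $p$-diameter less than $\varepsilon$. The set $J(C\setminus S)$ is closed and convex, and by minimality it is a proper subset of $A$. Some slice of $A$ is therefore disjoint from it. This slice lies in $J(S)$, so its diameter is less than $\varepsilon$. $\square$

**Proposition 4.3.** *Let $X$ be quasi-complete with the RNP, and suppose that on each bounded set some continuous seminorm is $\mathfrak t$-perfect. Let $f$ be $\mathfrak t$-lsc and epi-pointed. Then, for all $x^*$ in a dense subset of $\Omega_f$, every minimizing sequence of $f-x^*$ has a $\mathfrak t$-cluster point. In particular, $f$ is SDPD and integrable.*

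**Proof.** Fix $x_0^*\in\Omega_f$ and take $V$ and $B$ from Lemma 3.1. Let $p$ be $\mathfrak t$-perfect on $B$, and put $J=J_p$, $D=J(B)$ and
$$h(y)=\inf\{f(x)-\langle x_0^*,x\rangle:x\in B,\ Jx=y\},\qquad y\in D.$$
Then $\inf h=-f^*(x_0^*)$ is finite.

The function $h$ is lsc. Indeed, suppose that $y_k\to y$ and $h(y_k)<c$. Choose $x_k\in B$ with $Jx_k=y_k$ and $f(x_k)-\langle x_0^*,x_k\rangle<c$. A $\mathfrak t$-cluster point of $(x_k)$ shows that $h(y)\le c$.

By Lemma 4.2, Stegall's principle applies to $h_1=\min(h,\inf h+1)$. It gives $y^*\in X_p^*$ of arbitrarily small norm such that $h_1-y^*$ has a strong minimum. If $|y^*|<1/3$ on $D$, then $h-y^*$ has the same minimizing sequences as $h_1-y^*$.

Put $x^*=x_0^*+y^*\circ J$. Since equicontinuous sets are bounded, we can make $x^*$ lie in any prescribed neighborhood of $x_0^*$ contained in $x_0^*+V$. A minimizing sequence $(x_k)$ of $f-x^*$ is then eventually in $B$, and $(Jx_k)$ is minimizing for $h-y^*$. Thus $(x_k)$ is $p$-Cauchy and has a $\mathfrak t$-cluster point. The last assertion follows from Lemmas 3.2 and 3.3. $\square$

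We turn to necessity, which we prove by constructing supportless sets. In a metrizable space, every countable set $\{x_j\}$ lies in the span of a compact symmetric set containing $0$. It suffices to take $\{0\}\cup\{\pm t_jx_j\}$, with $t_j>0$ chosen so that $t_jx_j\to0$.

**Lemma 4.4.** *Let $(A_n)_{n\ge1}$ be nonempty finite sets with bounded union, such that $\bigcap_n\overline{\bigcup_{k\ge n}A_k}^{\,w}=\emptyset$. Let $Q$ be a compact symmetric set whose span contains every $A_n$, and suppose that $A_n\subseteq\operatorname{co}A_{n+1}+4^{-n}Q$. Then*
$$A=\bigcup_n\big(A_n+(1-2^{1-n})Q\big)$$
*is bounded, weakly closed and supportless.*

**Proof.** Boundedness is clear. Consider a weakly convergent net $a_\alpha+(1-2^{1-n_\alpha})v_\alpha$ with $a_\alpha\in A_{n_\alpha}$ and $v_\alpha\in Q$. Passing to a subnet, we may assume that $(v_\alpha)$ converges and that $(n_\alpha)$ is constant or tends to infinity. In the second case $(a_\alpha)$ would converge weakly, contrary to the hypothesis. In the first case the limit lies in one of the compact sets that form $A$. So $A$ is weakly closed.

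The hypotheses force $Q\neq\{0\}$, so $A$ has more than one point. If $x^*$ is not constant on $A$, then $\sigma_Q(x^*)>0$. The numbers $\sigma_{A_n}(x^*)+(1-2^{1-n})\sigma_Q(x^*)$ then increase strictly, because the $n$th increment is at least $(2^{-n}-4^{-n})\sigma_Q(x^*)$. Hence $x^*$ does not attain its supremum on $A$. $\square$

**Proposition 4.5.** *If $X$ is metrizable and is either incomplete or without the RNP, then it contains a bounded weakly closed supportless set.*

**Proof.** If $X$ is incomplete, choose a nonconvergent Cauchy sequence $(x_n)$ with $4^n(x_{n+1}-x_n)\to0$. It has no weak cluster point, since such a point would be its limit. Apply Lemma 4.4 with $A_n=\{x_n\}$ and
$$Q=\{0,\pm x_1\}\cup\{\pm4^n(x_{n+1}-x_n):n\ge1\}.$$

If $X$ is complete and fails the RNP, apply Lemma 3.5, with $R=J_q$, to the measure given by Lemma 3.4. By (4), the resulting sets $A_n$ satisfy the hypotheses of Lemma 4.4 for any compact symmetric set $Q\ni0$ whose span contains them. $\square$

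The remaining obstruction does not occur in Banach spaces. To exploit it, we need the absence of cluster points to survive small perturbations.

**Lemma 4.6.** *Let $(u_k)$ be a bounded sequence without $\mathfrak t$-cluster points in a Fréchet space. After passing to a subsequence, there is a continuous seminorm $q$ such that*
$$\text{no net }\ u_{k_\alpha}+r_\alpha\ \text{ with }k_\alpha\to\infty\text{ and }q(r_\alpha)\le1\text{ is }\mathfrak t\text{-convergent}.\tag{5}$$

**Proof.** Suppose that $\mathfrak t=\theta$. The sequence is not precompact, so we can choose $q$ and a subsequence with $q(u_k-u_l)>3$ for $k\ne l$. For a convergent net as in (5), the indices $k_\alpha$ would be eventually constant, which is impossible.

Suppose that $\mathfrak t=w$. The space $X$ is a closed subspace of $\prod_nX_{s_n}$. By Tychonoff's theorem, there is $q$ such that $(J_qu_k)$ is not relatively weakly compact. It thus has a $w^{**}$-cluster point $a\notin X_q$, and after rescaling $q$ we have $d(a,X_q)>4$.

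Let $(y_j)$ be dense in the closed span of $(J_qu_k)$, and choose $\phi_j\in X_q^*$ with $\|\phi_j\|\le1$ and $\langle a-y_j,\phi_j\rangle>4$. Pass to a subsequence such that $\langle\phi_j,J_qu_k-y_j\rangle>4$ for $j\le k$. By (3), each of its $w^{**}$-cluster points is at distance at least $2$ from $X_q$. If a net as in (5) converged weakly to $x$, one of these cluster points would be within distance $1$ of $J_qx$. $\square$

As in Peck's example [17], the point of the next construction is that each functional is controlled by a single seminorm. Lemma 4.6 takes the place of the product structure.

**Proposition 4.7.** *A Fréchet space without a $\mathfrak t$-perfect seminorm contains a bounded $\mathfrak t$-closed supportless set.*

**Proof.** Put $p_1=s_1$. Given $p_n$, choose a bounded $p_n$-Cauchy sequence $(u_{n,k})_{k\ge1}$ without $\mathfrak t$-cluster points. By Lemma 4.6, we may assume that it satisfies (5) for a continuous seminorm $q_n$. Property (5) is preserved by subsequences and translations, so we may also assume that
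$$u_{n,1}=0,\qquad p_n(u_{n,k+1}-u_{n,k})\le4^{-n}2^{-k}.\tag{6}$$
In particular $p_n(u_{n,k})\le4^{-n}$ for all $k$. Put $p_{n+1}=\max(p_n,q_n,s_{n+1})$ and continue.

Let $Q$ be a compact symmetric set whose span contains all the $u_{n,k}$, and define
$$A=\Big\{\sum_{n\ge1}u_{n,k_n}+\sum_{n\ge1}2^{-n}(1-2^{-k_n})v_n\ :\ k_n\in\mathbb N,\ v_n\in Q\Big\}.$$
Both series converge uniformly in the parameters. The set $A$ is bounded and has more than one point.

*The set $A$ is $\mathfrak t$-closed.* Let a net in $A$, with parameters $k_n^\alpha$ and $v_n^\alpha$, be $\mathfrak t$-convergent to $x$. Passing to a subnet, assume that $k_n^\alpha\to k_n\in\mathbb N\cup\{\infty\}$ and $v_n^\alpha\to v_n\in Q$ for every $n$. The sums of the second series then converge for $\theta$. Hence the sums of the first series are $\mathfrak t$-convergent.

Suppose that some $k_n$ is infinite, and take the least such $n$. The terms of index less than $n$ are eventually constant. The tail $r_\alpha=\sum_{l>n}u_{l,k_l^\alpha}$ satisfies
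$$q_n(r_\alpha)\le\sum_{l>n}p_l(u_{l,k_l^\alpha})\le1.$$
Yet $u_{n,k_n^\alpha}+r_\alpha$ is $\mathfrak t$-convergent, which contradicts (5). So all $k_n$ are finite. By uniform convergence, $x$ is the point of $A$ with parameters $k_n$ and $v_n$.

*The set $A$ is supportless.* Let $x^*$ be nonconstant on $A$. Then $\sigma:=\sigma_Q(x^*)>0$, and $\sigma=\langle x^*,v\rangle$ for some $v\in Q$. Choose $n$ such that $|x^*|\le p_n$ and $2^{-n}<\sigma/2$. Given any point of $A$, replace its parameters $(k_n,v_n)$ by $(k_n+1,v)$. By (6), the value of $x^*$ increases by at least
$$2^{-n}2^{-k_n-1}\sigma-4^{-n}2^{-k_n}>0.$$
Thus $x^*$ does not attain its supremum on $A$. $\square$

**Theorem 4.8.** *Let $(X,\theta)$ be a metrizable locally convex space, and let $\mathfrak t$ be either $\theta$ or $w$. The following are equivalent, and they imply that $X$ is complete.*

- (a) *$X$ has the RNP and a $\mathfrak t$-perfect seminorm.*
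- (b) *For every $\mathfrak t$-lsc epi-pointed $f$, there is a dense set of $x^*\in\Omega_f$ for which all minimizing sequences of $f-x^*$ have $\mathfrak t$-cluster points.*
- (c) *Every $\mathfrak t$-lsc epi-pointed function is SDPD.*
- (d) *Every $\mathfrak t$-lsc epi-pointed function is integrable.*
- (e) *Every $\mathfrak t$-lsc epi-pointed function has a subgradient at some point.*
- (f) *No bounded $\mathfrak t$-closed subset of $X$ is supportless.*

**Proof.** Under (a), every Cauchy sequence has a weak cluster point and hence converges. So $X$ is complete, and Proposition 4.3 gives (b). Lemmas 3.2 and 3.3 give (b) ⇒ (c) ⇒ (d) ⇒ (e). Propositions 4.5 and 4.7 give (f) ⇒ (a).

For (e) ⇒ (f), let $A$ be bounded and $\mathfrak t$-closed, and let $e\ne0$ be a difference of two of its points. Choose $e^*\in X^*$ with $\langle e^*,e\rangle=1$, put $Px=x-\langle e^*,x\rangle e$, and define
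$$f(x)=\inf\{\langle e^*,a\rangle:a\in A,\ Pa=x\}.$$
We have $a=Pa+\langle e^*,a\rangle e$, and $e^*$ is bounded on $A$. By compactness of bounded intervals, the infimum is attained when finite and the sublevel sets of $f$ are $\mathfrak t$-closed. The function $f$ is proper and bounded below, with bounded domain, so it is epi-pointed.

By (e), there are $x$ and $x^*\in\partial f(x)$. For all $a\in A$,
$$\langle x^*,Pa\rangle-\langle e^*,a\rangle\le\langle x^*,Pa\rangle-f(Pa)\le\langle x^*,x\rangle-f(x),$$
with equality at $a=x+f(x)e\in A$. So $x^*\circ P-e^*$ attains its supremum on $A$. It is not constant on $A$, because its value at $e$ is $-1$. $\square$

**Corollary 4.9.** *For a metrizable locally convex space $X$, the following are equivalent.*

- (i) *$X$ is a Fréchet space with the RNP, and some continuous norm induces $\theta$ on every bounded set.*
- (ii) *For every lsc epi-pointed $f$, the function $f-x^*$ has a strong minimum for all $x^*$ in a dense subset of $\Omega_f$.*
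- (iii) *Every nonempty closed bounded convex subset of $X$ has a strongly exposed point.*

**Proof.** (i) ⇒ (ii). Let $p$ be the norm in (i). Applying (i) to sets of differences shows that bounded $p$-Cauchy sequences are Cauchy, hence convergent. The proof of Proposition 4.3 gives a dense set of $x^*$ for which all minimizing sequences are bounded and $p$-Cauchy. They converge, and interlacing two of them shows that the limit is unique.

(ii) ⇒ (iii). Apply (ii) to an indicator function.

(iii) ⇒ (i). Let $A$ be closed and bounded, with more than one point. A functional that strongly exposes $\overline{\rm co}A$ is nonconstant on $A$, and its maximizing sequences in $A$ converge to a point of $A$. By Theorem 4.8, $X$ is a Fréchet space with the RNP and a $\theta$-perfect seminorm $p$.

Suppose that $X$ has no continuous norm, and choose $x_n\ne0$ with $s_n(x_n)=0$. The set $\{\sum_nt_nx_n:|t_n|\le1\}$ is compact and convex. Every functional vanishes at some $x_n$, so it cannot have a unique maximizer on this set. This contradicts (iii).

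Adding a continuous norm to $p$, we may therefore assume that $p$ is a norm. If $(y_k)$ is bounded and $p(y_k-y)\to0$, each subsequence has a cluster point, which must be $y$. Hence $y_k\to y$. $\square$

## 5. Some examples and SDPD Banach spaces

Proposition 4.3 contains both Proposition 5.1 and Proposition 5.2 of [7]. In a Banach space the norm is $\theta$-perfect. A semi-reflexive space is quasi-complete and its zero seminorm is $w$-perfect. It also has the RNP, because each $J_p$ maps bounded sets to relatively weakly compact sets, and these have small slices. The feature common to the two classes is thus the RNP together with a perfect seminorm.

**Example 5.1.** Subspaces of products of Banach spaces with the RNP have the RNP, as one sees by pulling back slices from finite subproducts. This applies to all the following Fréchet spaces.

1. The space $\bigcap_kH^k(\mathbb R^d)$ satisfies the conditions of Corollary 4.9, by the inequality $\|u\|_{H^k}^2\le\|u\|_{L^2}\|u\|_{H^{2k}}$.

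2. On $\ell_1\times C^\infty(\mathbb R)$, the norm of the first coordinate is a $\theta$-perfect seminorm, and there is no continuous norm. All lsc epi-pointed functions are integrable, although the conditions of Corollary 4.9 fail.

3. The spaces $L^2_{\rm loc}(\mathbb R)$ and $\ell_1\times L^2_{\rm loc}(\mathbb R)$ have $w$-perfect seminorms. They have no $\theta$-perfect seminorm, since every continuous seminorm vanishes on a copy of $L^2(0,1)$. All weakly lsc epi-pointed functions are integrable, while some lsc epi-pointed function has no subgradient.

4. Consider the Köthe-Grothendieck space of double sequences, defined by the norms
$$p_n(x)=\sum_{i<n}\sum_jj|x_{ij}|+\sum_{i\ge n}\sum_j|x_{ij}|.$$
The sequence $(e_{nj}/j)_j$ is bounded and $p_n$-null. Its only possible weak cluster point is $0$, but the continuous functional $x\mapsto\sum_jjx_{nj}$ equals $1$ along it. So no seminorm is $w$-perfect, and some weakly lsc epi-pointed function has no subgradient.

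The SDPD property of a space concerns convex functions only. We now show that in many Banach spaces it already forces the conditions of Theorem 4.8.

**Lemma 5.2.** *Let $X$ be an SDPD Banach space and $C\subseteq X$ a nonempty closed bounded convex set. Let $(\phi_n)$ be a bounded sequence in $X^*$ that separates the points of $C$. Then there are $x_0\in C$ and $x^*\in X^*$ such that $x_0$ is the only $a\in\overline C^{\,w^{**}}$ satisfying*
$$\langle a-x_0,x^*\rangle\ge0\quad\text{and}\quad\langle a-x_0,\phi_n\rangle=0\ \text{ for all }n.$$

**Proof.** The function $f=I_C+\sum_n2^{-n}\phi_n^2$ is lsc, epi-pointed and strictly convex on $C$. Take $x^*$ satisfying (1). The left side of (1) is nonempty and the right side has at most one point, so $\partial f^*(x^*)=\{x_0\}$ with $x^*\in\partial f(x_0)$.

Let $a$ be as in the statement, and let $(x_\alpha)\subseteq C$ be $w^{**}$-convergent to $a$. Then $f(x_\alpha)\to f(x_0)$. For all $u^*\in X^*$ it follows that
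$$f^*(u^*)\ge\langle a,u^*\rangle-f(x_0)\ge f^*(x^*)+\langle a,u^*-x^*\rangle.$$
Hence $a\in\partial f^*(x^*)$, that is, $a=x_0$. $\square$

A Banach space $Z$ is *L-embedded* if $Z^{**}=Z\oplus_1Z_s$ for some subspace $Z_s$. Examples include the spaces $L_1(\nu)$ and the preduals of von Neumann algebras [11, Chapter IV]. An operator on $L_1[0,1]$ is *representable* if it is given by a bounded Bochner integrable density. A Banach space has the RNP exactly when all bounded operators from $L_1[0,1]$ into it are representable [8].

**Theorem 5.3.** *Let $X_0$ be a closed subspace of an SDPD Banach space $X$.*

1. *$X_0$ is not isomorphic to $c_0$.*
2. *If $Z$ is L-embedded and $S:L_1[0,1]\to X_0$ and $R:X_0\to Z$ are bounded operators, then $RS$ is representable.*

**Proof.** (1) The idea is due to Morris [16]. Suppose that $X_0$ is a copy of $c_0$, and let $C$ correspond to the unit ball of $c_0$. Then $\overline C^{\,w^{**}}$ is identified with the unit ball of $\ell_\infty$. Split $\mathbb N$ into infinitely many infinite blocks. The functionals $e_i^*-e_j^*$, with $i$ and $j$ in the same block, separate the points of $c_0$. Apply Lemma 5.2 to Hahn-Banach extensions of them. On some block $N$ we have $|x_0|\le1/2$, and one of the two points $x_0\pm\frac12\mathbf 1_N$ contradicts the lemma.

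(2) Suppose that $RS$ is not representable, and put $m(F)=S\mathbf 1_F$. By Rieffel's criterion [8, Section V.3], $RS$ would be representable if every non-null set had non-null subsets $F$ with $R(\operatorname{Av}(F))$ of arbitrarily small diameter. After rescaling $R$, the hypothesis of Lemma 3.5 therefore holds on some non-null set $T$. Take the sets $A_n$ from that lemma, and let $C=\overline{\rm co}\bigcup_nA_n$.

*Claim.* For every slice $V$ of $C$, every finite-dimensional $E\subseteq Z$ and every $\varepsilon\in(0,1)$, there are $x,x'\in V$ such that
$$\|z+tR(x-x')\|\ge(1-\varepsilon)^2\big(\|z\|+|t|/2\big)\qquad(z\in E,\ t\in\mathbb R).\tag{7}$$

We use the usual way of selecting $\ell_1$-sequences in L-embedded spaces. Since $A_n\subseteq\operatorname{co}A_{n+1}$, the slice $V$ meets $A_n$ for all large $n$. By (4), $\overline{R(V)}^{\,w^{**}}$ contains a point $r+s$ with $r\in Z$, $s\in Z_s$ and $\|s\|\ge1/2$. Then $\|z+ts\|\ge\|z\|+|t|/2$ for all $z\in Z$.

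Apply the $w^{**}$-lower semicontinuity of the norm at the points of a sufficiently fine finite net of the compact set $\{(z,t)\in E\times\mathbb R:\|z\|+|t|/2=1\}$. Since $R(V)$ is bounded, we obtain $x\in V$ with
$$\|z+t(Rx-r)\|\ge(1-\varepsilon)\big(\|z\|+|t|/2\big)\qquad(z\in E,\ t\in\mathbb R).$$
Repeating the argument with $E+\mathbb R(Rx-r)$ in place of $E$ gives $x'\in V$, and the two inequalities imply (7). This proves the claim.

The set $C$ is separable, so Lemma 5.2 applies to it for a suitable sequence $(\phi_n)$. With the resulting $x_0$ and $x^*$, put
$$U_k=\{x\in C:|\langle x^*,x-x_0\rangle|<1/k,\ |\langle\phi_n,x-x_0\rangle|<1/k\text{ for }n\le k\}.$$
If $x_k\in U_k$ for all $k$, then $x_0$ is the only $w^{**}$-cluster point of $(x_k)$, so $x_k\to x_0$ weakly.

By Bourgain's lemma [10, Lemma II.1], every nonempty relatively weakly open subset of a bounded convex set contains a finite convex combination of slices. Write $U_k\supseteq\sum_i\lambda_{k,i}V_{k,i}$. Enumerate the slices $V_{k,i}$ and apply the claim to each in turn, with $E$ spanned by the vectors already selected and with $\prod(1-\varepsilon)^2\ge1/2$. We obtain $x_{k,i},x'_{k,i}\in V_{k,i}$ such that
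$$\Big\|\sum_{k,i}t_{k,i}R(x_{k,i}-x'_{k,i})\Big\|\ge\frac14\sum_{k,i}|t_{k,i}|$$
for all finitely supported $(t_{k,i})$.

The vectors $d_k=\sum_i\lambda_{k,i}(x_{k,i}-x'_{k,i})$ lie in $U_k-U_k$, so they tend weakly to $0$. However, all convex combinations of the $Rd_k$ have norm at least $1/4$. This contradicts Mazur's theorem. $\square$

**Corollary 5.4.** *Let $X$ be a Banach space of one of the following types:*

- *a closed subspace of an L-embedded space;*
- *a closed subspace of a Banach lattice that contains no copy of $c_0$;*
- *a Banach lattice;*
- *a Lipschitz-free space.*

*Then $X$ is SDPD if and only if it has the RNP, and this holds if and only if all lsc epi-pointed functions on $X$ are SDPD.*

**Proof.** By Theorem 4.8, it remains to show that if $X$ is SDPD, then it has the RNP. For the first type, apply Theorem 5.3(2) to the inclusion map. A Bochner density whose averages lie in $X$ takes values in $X$ almost everywhere.

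For the second type, let $S:L_1[0,1]\to X$ be bounded. Its range lies in a separable closed sublattice $L$ that contains no copy of $c_0$. By [14, Theorems 1.b.14 and 1.c.4], $L$ is an ideal of some $L_1(\nu)$, with continuous inclusion $R$, and bounded increasing sequences in $L$ converge.

The set $R(B_L)$ is closed. Indeed, if $x_n\in B_L$ and $x_n\to x$ almost everywhere, then $\inf_{k\ge n}|x_k|$ increases to $|x|$, so $x\in B_L$.

By Theorem 5.3(2) with $X_0=X\cap L$, the operator $RS$ has a density $g$. It takes values almost everywhere in the closed convex set $\|S\|R(B_L)$. We conclude as in [5]: the map $R^{-1}$ is Borel by the Lusin-Souslin theorem, so $R^{-1}g$ is a bounded Bochner density of $S$.

An SDPD Banach lattice is of the second type, by Theorem 5.3(1). Finally, a Lipschitz-free space without the RNP contains an isomorphic copy of $L_1[0,1]$, by [1, Theorem C]. Theorem 5.3(2) excludes this, since the identity of $L_1[0,1]$ is not representable. $\square$

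Metrizability enters the equivalences of Theorem 4.8 only through completeness and the implication (f) ⇒ (a). We do not claim that the hypotheses of Proposition 4.3 are necessary in nonmetrizable spaces, nor that Corollary 5.4 extends to all Banach spaces.

## References

[1] R. J. Aliaga, C. Gartland, C. Petitjean, A. Procházka: Purely 1-unrectifiable metric spaces and locally flat Lipschitz functions, Trans. Amer. Math. Soc. 375 (2022) 3529–3567.

[2] M. Bachir, A. Daniilidis, J.-P. Penot: Lower subdifferentiability and integration, Set-Valued Anal. 10 (2002) 89–108.

[3] J. Benoist, A. Daniilidis: Integration of Fenchel subdifferentials of epi-pointed functions, SIAM J. Optim. 12 (2002) 575–582.

[4] J. Bourgain: A geometric characterization of the Radon-Nikodym property in Banach spaces, Compositio Math. 36 (1978) 3–6.

[5] J. Bourgain, H. P. Rosenthal: Applications of the theory of semi-embeddings to Banach space theory, J. Funct. Anal. 52 (1983) 149–188.

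[6] R. Correa, Y. Garcia, A. Hantoute: Integration formulas via the Fenchel subdifferential of nonconvex functions, Nonlinear Anal. 75 (2012) 1188–1201.

[7] R. Correa, A. Hantoute, D. Salas: Integration of nonconvex epi-pointed functions in locally convex spaces, J. Convex Analysis 23 (2016) 511–530.

[8] J. Diestel, J. J. Uhl: Vector Measures, Amer. Math. Soc., Providence (1977).

[9] V. P. Fonf: On supportless convex sets in incomplete normed spaces, Proc. Amer. Math. Soc. 120 (1994) 1173–1176.

[10] N. Ghoussoub, G. Godefroy, B. Maurey, W. Schachermayer: Some topological and geometrical structures in Banach spaces, Mem. Amer. Math. Soc. 378 (1987).

[11] P. Harmand, D. Werner, W. Werner: M-Ideals in Banach Spaces and Banach Algebras, Lecture Notes in Mathematics 1547, Springer, Berlin (1993).

[12] R. E. Huff, P. D. Morris: Geometric characterizations of the Radon-Nikodym property in Banach spaces, Studia Math. 56 (1976) 157–164.

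[13] N. Kalton, A. Wilansky: Tauberian operators on Banach spaces, Proc. Amer. Math. Soc. 57 (1976) 251–255.

[14] J. Lindenstrauss, L. Tzafriri: Classical Banach Spaces II, Springer, Berlin (1979).

[15] J. J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. Fr. 93 (1965) 273–299.

[16] P. Morris: Disappearance of extreme points, Proc. Amer. Math. Soc. 88 (1983) 244–246.

[17] N. T. Peck: A note on support points, Bull. Amer. Math. Soc. 74 (1968) 1103.

[18] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, Lecture Notes in Mathematics 1364, Springer, Berlin (1989).

[19] R. T. Rockafellar: On the maximal monotonicity of subdifferential mappings, Pacific J. Math. 33 (1970) 209–216.

[20] E. Saab: On the Radon-Nikodým property in a class of locally convex spaces, Pacific J. Math. 75 (1978) 281–291.

[21] D. Salas: Convex smooth-like properties and Faces Radon-Nikodým property in Banach spaces, Studia Math. 240 (2018) 213–253.

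[22] W. Schachermayer, A. Sersouri, E. Werner: Moduli of non-dentability and the Radon-Nikodým property in Banach spaces, Israel J. Math. 65 (1989) 225–256.

[23] H. Schaefer, M. Wolff: Topological Vector Spaces, 2nd Ed., Springer, New York (1999).

[24] C. Stegall: Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171–176.
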